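# Fictitious Play with Vanishing Trembles in All Extensive-Form Games with Identical Interests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fictitious play in repeated extensive-form games with perfect recall and identical interests, when only the realized play-path is observed. Castiglione and Arslan studied its convergence under an assumption on the trajectory, and also with inertia and fading memory. They asked whether the assumption and the fading memory can be dropped. We answer both questions negatively, and show that neither device is needed if players tremble with a slowly vanishing probability. With one schedule of trembles for all games, the empirical frequencies converge almost surely to the set of perfect equilibria, and hence to the set of Nash equilibria. For almost every payoff function, the intended moves settle in finite time at a pure perfect equilibrium. The trembles must be slow: the rate $1/\log\log t$ works in every game, whereas each rate $(\log t)^{-c}$ fails in some game.

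## I. INTRODUCTION

In *Fictitious Play (FP)*, due to Brown [1], players repeatedly choose best replies to the empirical frequencies of past moves. These frequencies approach the equilibrium set in normal-form games that are zero-sum [2] or have identical interests [3]. Randomized and approximate best replies are treated in [4], [5]. Pure equilibria of potential games are reached by a joint-strategy variant with inertia [6] and, generically, by the continuous-time best-response dynamics [7].

In an extensive-form game, beliefs are revised only along the realized play-path, and learning may stop at a non-Nash outcome [8]. The processes in [9], and the full-width process in [10], avoid this difficulty by computing updates on the whole tree. So does the algorithm in [11], which finds perfect equilibria of zero-sum games. The asynchronous results in [12], [13] use ergodicity conditions under which every component is updated a positive fraction of the time. That property fails off the equilibrium path of a game tree.

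The closest work is that of Castiglione and Arslan [14], who study FP with local best replies in games with identical interests. Their first theorem asserts convergence of the frequencies, provided that the optimality gap at an information set never grows in a round in which that set is not visited. Their second gives convergence of the play-paths under inertia and fading memory, provided that all terminal payoffs are distinct. They leave open the extension of the first theorem to all games, and the removal of fading memory from the second. Both arguments concern strategies that cannot be improved at any single information set. These are identified with Nash equilibria in [14], but they can form a larger set (Example 1).

Here we keep the observations, the full-memory frequencies, and the local best replies of [14]. The only change is that each move is replaced by a random one with a probability $\epsilon_t\to0$.

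Our first result is that the frequencies then converge to the set of *perfect* equilibria in *every* game with identical interests. Nothing is assumed about the trajectory or about ties, and moves by nature are allowed. Our second result is that, for almost every payoff function, the intended moves become constant at all information sets, with neither inertia nor fading memory. Three counterexamples complete the picture. Two settle the open questions of [14], and so show that some change to the process is unavoidable. The third shows that trembles of size $(\log t)^{-c}$ do not suffice, although they produce $t^{1-o(1)}$ visits to every information set.

Several ingredients come from earlier work. The common payoff serves as a Lyapunov function, as in [3], [14], and is combined with Sard's theorem, as in [15]. The semialgebraic treatment of perturbed games goes back to [16]. Our regularity argument follows [17], [18], and the principle that noise excludes unstable limits is that of [19]. The additional work is to control a process whose target moves and whose update rates have unbounded ratios.

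Section II describes the model. Sections III and IV prove the two convergence theorems, Section V gives the counterexamples, and Section VI concludes.

## II. SETUP

### A. Stage Game

The stage game $G$ is a finite extensive-form game with perfect recall. Nature may move, with known positive probabilities. Let $Z$ be the set of terminal nodes and $H$ the set of the players' information sets. Let $L$ be the largest number of player moves on a path. All players have the payoff function $u\in\mathbb R^Z$.

Let $A^h$ be the set of moves at $h\in H$ and $\Delta^h$ the simplex over $A^h$. We identify each move with a vertex of $\Delta^h$. A joint strategy is a point $f=(f^h)_{h\in H}$ of $F:=\prod_h\Delta^h$, where $f^h=f(\cdot|h)$. Distances are Euclidean.

We write $h\sqsubset z$ if the path to $z$ meets $h$, and $(h,a)\sqsubset z$ if it uses the move $a$ there. With $\pi(z)>0$ the product of nature's probabilities on that path, set

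$$P_f[z]:=\pi(z)\prod_{(h,a)\sqsubset z}f(a|h),\qquad P_f[h]:=\sum_{z:\,h\sqsubset z}P_f[z],\qquad u(f):=\sum_z u(z)P_f[z].$$

No path meets an information set twice, so the polynomial $u(f)$ is affine in each $f^h$. The local best replies and the optimality gap at $h$ are

$$BR^h(f):=\arg\max_{a\in A^h}u(a,f^{-h}),\qquad V_f(h):=\max_{a\in A^h}u(a,f^{-h})-u(f).$$

Let $\mathcal O$ be the set of joint strategies whose gaps all vanish, and let $\mathcal E$ be the set of Nash equilibria.

**Definition 1.** Let $\mu^h$ be the uniform distribution on $A^h$. For $\epsilon\in(0,1)$, put $\Delta^h_\epsilon:=(1-\epsilon)\Delta^h+\epsilon\mu^h$ and $F_\epsilon:=\prod_h\Delta^h_\epsilon$. Define

$$W^h_\epsilon(f):=\max_{q\in\Delta^h_\epsilon}u(q,f^{-h})-u(f),\qquad \mathcal E_\epsilon:=\{f\in F_\epsilon: W^h_\epsilon(f)=0\ \ \forall h\}.$$

The set $\mathcal E_\epsilon$ is nonempty, since it contains the maximizers of $u$ on $F_\epsilon$. Selten [20] showed that, under perfect recall, $\mathcal E_\epsilon$ is the set of Nash equilibria of the game restricted to $F_\epsilon$. Thus every limit of points of $\mathcal E_\epsilon$, as $\epsilon\to0$, belongs to his set $\mathcal P$ of extensive-form *perfect equilibria*. Perfect equilibria are sequential [21], and $\mathcal P\subset\mathcal E\subset\mathcal O$.

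For $f\in F_\epsilon$, let $S^h(f):=\{a:f(a|h)>\epsilon/|A^h|\}$. Then $f\in\mathcal E_\epsilon$ exactly when $S^h(f)\subset BR^h(f)$ for all $h$.

For a family $S=(S^h)$ of nonempty sets of moves, let $Y_S$ be the space of vectors $y=(y^h)$ in which each $y^h$ is supported on $S^h$ and has coordinate sum zero. Let $\Pi_S$ be the orthogonal projection onto $Y_S$. Then $\Pi_S\nabla u(f)=0$ exactly when, at each $h$, all moves in $S^h$ earn the same payoff against $f$.

### B. Repeated Game and Fictitious Play

Round $t\in\mathbb N$ ends at a terminal node $z_t$, which every player observes. Let $I_t(h)$ be the indicator that $h$ is visited in round $t$, and let $a_t^h$ be the move made there. Starting from any $f_1\in F$, the empirical frequencies obey

$$f_{t+1}^h=f_t^h+\gamma_t(h)I_t(h)(a_t^h-f_t^h),\qquad \gamma_t(h):=\Big(1+\sum_{s<t}I_s(h)\Big)^{-1}.\tag{1}$$

The *intended move* $b_t^h\in BR^h(f_t)$ is selected by an arbitrary tie-breaking rule, which may depend on $(z_1,\dots,z_{t-1})$. In *FP with trembles*, the move at a visited set $h$ is an independent draw from

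$$\sigma_t^h:=(1-\epsilon_t)b_t^h+\epsilon_t\mu^h .$$

Writing $E_t$ for expectation given $(z_1,\dots,z_{t-1})$, we have

$$E_t[I_t(h)]=P_{\sigma_t}[h],\qquad E_t[I_t(h)a_t^h]=P_{\sigma_t}[h]\,\sigma_t^h.\tag{2}$$

The choice $\epsilon_t\equiv0$ gives the FP process of [14].

**Example 1.** A single player chooses Out, with payoff $1$, or In. After In he chooses $l$, with payoff $0$, or $r$, with payoff $2$. If FP without trembles starts at $(\mathrm{Out},l)$, it stays there, with or without inertia and fading memory. All gaps are zero in all rounds, so the hypotheses of both theorems of [14] hold. Yet $(\mathrm{Out},l)\in\mathcal O\setminus\mathcal E$. Convergence to $\mathcal E$ therefore cannot be guaranteed for those processes.

## III. CONVERGENCE OF FP WITH TREMBLES IN IDENTICAL INTEREST GAMES

Our only assumption concerns the schedule of trembles.

**Assumption 1.** The sequence $\epsilon_t\in(0,1)$ is nonincreasing, tends to zero, and satisfies $\epsilon_t-\epsilon_{2t}=o(\epsilon_t^k)$ for every $k\in\mathbb N$.

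An example is $\epsilon_t=1/\log\log(t+16)$. Assumption 1 is in force throughout Sections III and IV.

*Block $n$* consists of the rounds $T\le t\le 2T$, where $T:=2^n$. We write $\eta=\eta_n:=\epsilon_T$. A quantity attached to block $n$ is *negligible* if it is $o(\eta_n^k)$ for every $k$, uniformly over the block. In particular, $\eta_n-\eta_{n+1}$ is negligible.

The mean value theorem gives $\eta_{n+1}^{-k}-\eta_n^{-k}\to0$, so $\eta_n^{-k}=o(n)$. Hence negative powers of $T$ are negligible, and for every $k$,

$$\sum_n\eta_n^k=\infty,\qquad \exp(\eta^{-k})=T^{o(1)}.\tag{3}$$

We use Azuma's inequality in the following form. A martingale that starts at zero and has increments bounded by $C$ leaves $[-x,x]$ within $t$ steps with probability at most $2\exp(-x^2/(2C^2t))$. We also use these standard facts from real algebraic geometry [22].

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set has finitely many connected components.
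- **(S2)** For small $\epsilon>0$, a semialgebraic function of $\epsilon$ is $C^1$, and both it and its derivative are bounded in absolute value by some $\epsilon^{-K}$. If it is positive, it is at least some $\epsilon^K$.
- **(S3)** For small $\epsilon>0$, a semialgebraic family of finite sets indexed by $\epsilon$ is a disjoint union of finitely many graphs of semialgebraic functions.
- **(S4)** A polynomial on an affine space has finitely many critical values.

By (S2) and the mean value theorem, $\psi(\eta_{n+1})-\psi(\eta_n)$ is negligible for every semialgebraic function $\psi$.

For $f\in F$, define

$$R_\epsilon(f):=\operatorname{dist}(f,F_\epsilon)+\sum_hW^h_\epsilon(f)^+ .$$

This function is Lipschitz in $f$, uniformly in $\epsilon$, and its zero set is $\mathcal E_\epsilon$.

**Lemma 1.**

(a) For small $\epsilon$, the set $u(\mathcal E_\epsilon)$ consists of the values $c_1(\epsilon)<\dots<c_m(\epsilon)$ of finitely many semialgebraic functions.

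(b) For every $k\in\mathbb N$ there is $K$ such that, for small $\epsilon$ and all $f\in F$,
$$\operatorname{dist}(f,\mathcal E_\epsilon)\ge\epsilon^k\quad\Rightarrow\quad R_\epsilon(f)\ge\epsilon^K .$$

*Proof:* A point $f\in\mathcal E_\epsilon$ with $S(f)=S$ is a critical point of $u$ on the affine space $f+Y_S$, which depends only on $S$ and $\epsilon$. So $u(\mathcal E_\epsilon)$ is finite by (S4), and (S3) gives (a).

For (b), let $\psi(\epsilon)$ be the infimum of $R_\epsilon$ over $\{f\in F:\operatorname{dist}(f,\mathcal E_\epsilon)\ge\epsilon^k\}$, capped at $1$. It is positive by compactness and semialgebraic by (S1). Now apply (S2). ∎

**Theorem 1.** Let $G$ be any stage game with perfect recall and identical interests, and let Assumption 1 hold. For every $f_1$ and every tie-breaking rule, with probability one,

$$\max_{T\le t\le2T}\operatorname{dist}(f_t,\mathcal E_{\eta})\ \text{ is negligible.}\tag{4}$$

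In particular, $f_t$ converges almost surely to the set $\mathcal P$ of perfect equilibria, and hence to $\mathcal E$.

*Proof:* On $F_\epsilon$, each $P_f[z]$ is at least a positive constant times $\epsilon^L$. Therefore, for large $n$,

$$P_f[z]\ge2\eta^{L+1}\qquad\forall z\in Z,\ f\in F_{\eta_{n+1}}.\tag{5}$$

This applies to every $f\in F_\eta$ and to every $\sigma_t$ with $t\le2T$.

Let $\Gamma_n$ be the event that $\gamma_T(h)\le\eta^{-L-1}/T$ for all $h$. It is determined before round $T$. On $\Gamma_n$, throughout block $n$,

$$\frac1{2T}\le\gamma_t(h)\le\frac{\eta^{-L-1}}{T},\qquad |f_{t+1}-f_t|=O\Big(\frac{\eta^{-L-1}}T\Big).\tag{6}$$

Put $v_n:=u(f_{2^n})$. Each of the following claims holds with probability one.

*Claim 1: $\Gamma_n$ occurs for all large $n$, and $\operatorname{dist}(f_t,F_\eta)$ is negligible.*

By (2), Azuma's inequality and the Borel–Cantelli lemma, the sums

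$$\sum_{s<t}\big(I_s(h)-P_{\sigma_s}[h]\big),\qquad \sum_{s<t}I_s(h)(a_s^h-\sigma_s^h)$$

are $O(t^{2/3})$. The first estimate and (5) give at least $T\eta^{L+1}$ visits to $h$ before round $T$, for large $n$. The second then gives, throughout the block,

$$f_t(a|h)\ge\eta_{n+1}/|A^h|-O(T^{-1/3}\eta^{-L-1}).$$

The right side differs negligibly from $\eta/|A^h|$. Mixing $f_t^h$ with a negligible amount of $\mu^h$ therefore yields a point of $\Delta_\eta^h$.

*Claim 2: Up to a negligible error,*

$$v_{n+1}-v_n=\sum_{t=T}^{2T-1}\sum_hP_{\sigma_t}[h]\,\gamma_t(h)\,W^h_\eta(f_t)^+ .\tag{7}$$

By Taylor's formula and (6), $v_{n+1}-v_n$ differs by $O(\eta^{-2L-2}/T)$ from the sum of the terms $\nabla u(f_t)\cdot(f_{t+1}-f_t)$. Since $\sigma^h_t$ attains the maximum defining $W^h_{\epsilon_t}(f_t)$, equations (1) and (2) give

$$E_t\big[\nabla u(f_t)\cdot(f_{t+1}-f_t)\big]=\sum_hP_{\sigma_t}[h]\,\gamma_t(h)\,W^h_{\epsilon_t}(f_t).$$

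On $\Gamma_n$, the corresponding martingale differences are $O(\eta^{-L-1}/T)$. By Azuma's inequality and Borel–Cantelli, their sum over the block is eventually at most $T^{-1/3}$ in absolute value.

Next, $W^h_{\epsilon_t}-W^h_\eta=O(\eta_n-\eta_{n+1})$. Since $W^h_\eta\ge0$ on $F_\eta$, Claim 1 shows that the negative part of $W^h_\eta(f_t)$ is negligible. Finally, the weights $P_{\sigma_t}[h]\gamma_t(h)$ sum to at most $|H|\eta^{-L-1}$. This proves (7).

*Claim 3: For every $k$ there is $K$ such that, for large $n$, if $\operatorname{dist}(f_t,\mathcal E_\eta)\ge\eta^k$ in some round of block $n$, then $v_{n+1}-v_n\ge\eta^K$.*

In such a round, Lemma 1(b) gives $R_\eta(f_t)\ge\eta^{J}$, where $J\ge1$ depends only on $k$ and $G$. By (6) and the Lipschitz property, at least $T\eta^{J+L+2}$ rounds $s\in[T,2T)$ satisfy $R_\eta(f_s)\ge\eta^J/2$. In these rounds $\sum_hW_\eta^h(f_s)^+\ge\eta^J/3$, by Claim 1. Every weight in (7) is at least $\eta^{L+1}/T$, by (5) and (6). So the sum in (7) is at least $\eta^{2J+2L+3}/3$, and the claim follows.

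*Claim 4: $v_{n+1}-v_n$ is negligible.*

Take any $k$ large enough that the values $c_j(\epsilon)$ are more than $6\epsilon^k$ apart for small $\epsilon$. This is possible by (S2). Since $u$ is Lipschitz, Claim 3, applied with $k+1$, provides $K$ such that for large $n$,

$$\min_j|v_n-c_j(\eta_n)|\ge\eta_n^k\quad\Rightarrow\quad v_{n+1}-v_n\ge\eta_n^K.\tag{8}$$

Let $\beta$ be one of the $2m$ functions $c_j(\epsilon)\pm2\epsilon^k$. We show that, for large $n$,

$$v_n\ge\beta(\eta_n)\quad\Rightarrow\quad v_{n+1}\ge\beta(\eta_{n+1}).$$

The difference $\beta(\eta_{n+1})-\beta(\eta_n)$ is negligible. If $v_n\ge\beta(\eta_n)+\eta_n^k$, the implication holds because, by (7), $v_n$ can fall only by a negligible amount. If $\beta(\eta_n)\le v_n<\beta(\eta_n)+\eta_n^k$, it holds because (8) applies.

Thus $v_n$ eventually stays on one side of each $\beta(\eta_n)$. Either the premise of (8) holds for all large $n$, or there is a fixed $j$ with $|v_n-c_j(\eta_n)|\le2\eta_n^k$ for all large $n$. The first alternative gives $v_n\to\infty$ by (3), which is impossible. The second gives $|v_{n+1}-v_n|\le5\eta_n^k$ for large $n$. As $k$ can be arbitrarily large, the claim follows.

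Claims 3 and 4 together give (4). Every limit point of $f_t$ is then a limit of points of $\mathcal E_{\eta_n}$ along a subsequence, and so lies in $\mathcal P$. ∎

## IV. PURE LIMITS WITHOUT INERTIA OR FADING MEMORY

For generic payoffs, the same process selects a single pure equilibrium.

**Theorem 2.** Fix the game tree, the information sets and nature's probabilities. There is a Lebesgue-null set in $\mathbb R^Z$ such that the following holds for every common payoff function $u$ outside it. Under Assumption 1, for every $f_1$ and every tie-breaking rule, there is almost surely a pure perfect equilibrium $a_*$ such that $f_t\to a_*$ and

$$BR^h(f_t)=\{a_*^h\}\qquad\text{for all }h\in H\text{ and all large }t.$$

After a finite time, therefore, the players depart from $a_*$ only by trembling. The proof needs a definition and two lemmas.

**Definition 2.** A point $f\in\mathcal E_\epsilon$, with $S=S(f)$, is *regular* if $BR^h(f)=S^h$ for all $h$ and the symmetric operator $B:=\Pi_S\nabla^2u(f)|_{Y_S}$ on $Y_S$ is invertible.

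**Lemma 2.** For almost every $u$, all points of $\mathcal E_\epsilon$ are regular for all small $\epsilon$.

*Proof:* Fix $\epsilon$ and two families $S,S'$ with $S^h\subset S'^h$ for all $h$. The set $U:=\{f\in F_\epsilon:S(f)=S\}$ is open in a translate of $Y_S$.

For $f\in U$, the linear map $u\mapsto\Pi_{S'}\nabla u(f)$ is onto $Y_{S'}$. Indeed, if $y\in Y_{S'}$ is orthogonal to its range, then every $P_f[z]$ has derivative zero in the direction $y$. On completely mixed strategies,

$$f(a|h)=\sum_{z:\,(h,a)\sqsubset z}P_f[z]\Big/P_f[h].$$

Differentiating this identity gives $y=0$.

The parametric transversality theorem [23] states that a regular value of a smooth map of $(u,f)$ is, for almost every $u$, a regular value of the map of $f$ alone. So for almost every $u$, zero is a regular value of $f\mapsto\Pi_{S'}\nabla u(f)$ on $U$.

For $S'=S$, this says that $B$ is invertible at every zero. For $S'\ne S$, it says that there is no zero, because $\dim Y_{S'}>\dim U$. A point $f\in\mathcal E_\epsilon\cap U$ is a zero for $S'=(BR^h(f))_h$, and so it is regular.

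The pairs $(u,\epsilon)$ admitting an irregular point form a semialgebraic set, whose section at each $\epsilon$ we have shown to be null. By Fubini's theorem, its section at almost every $u$ is null. That section is finite by (S1). ∎

Fix such a $u$. For each $S$, the regular points with $S(f)=S$ are isolated, so $\mathcal E_\epsilon$ is finite by (S1). By (S3), for small $\epsilon$ it consists of finitely many semialgebraic *branches* $\bar f(\epsilon)$. By (S1), we may take $S$ to be constant along each branch.

**Lemma 3.** Let $\bar f(\cdot)$ be a branch with $Y_S\ne\{0\}$. There is $k$ such that, for all large $n$ and every history $(z_1,\dots,z_{T-1})$ in $\Gamma_n$, the conditional probability that $|f_t-\bar f(\eta)|\le\eta^k$ throughout block $n$ is at most $1/2$.

*Proof:* Write $\bar f=\bar f(\eta)$, $Y=Y_S$, $\Pi=\Pi_S$ and $\delta=\eta^k$. Let $B$ be the operator of Definition 2 at $\bar f$.

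The notation $x\preceq y$ means that $x\le\eta^{-K}y$ for all large $n$, where $K$ depends only on the game and **not on $k$**. We write $O^*(y)$ for a term of norm $\preceq y$. The integer $k$ is chosen last, larger than finitely many such exponents.

Write $\bar f^h=(1-\eta)q^h+\eta\mu^h$, so that $q^h$ has support $S^h$. Regularity and (S2) give $\|B^{-1}\|\preceq1$ and

$$q^h(a)\succeq1\quad(a\in S^h),\qquad u(a,\bar f^{-h})-u(a',\bar f^{-h})\succeq1\quad(a\in S^h,\ a'\notin S^h).\tag{9}$$

Call a round of the block *near* if $|f_t-\bar f|\le2\delta$. For large $k$, (9) implies that $b_t^h\in S^h$ in near rounds.

*Step 1: A quadratic form increases along the mean motion.* Let

$$g_t:=T\,\Pi\nabla u(f_t)\in Y,\qquad Q(g):=g\cdot B^{-1}g .$$

By (6), $|g_{t+1}-g_t|\preceq1$ throughout the block. In a near round, $|g_t|\preceq\delta T$ because $\Pi\nabla u(\bar f)=0$. In such a round, Taylor's formula also gives

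$$g_{t+1}-g_t=\Pi\nabla^2u(\bar f)\,d_t+O^*(\delta),\qquad d_t^h:=T\gamma_t(h)I_t(h)(a_t^h-\bar f^h).\tag{10}$$

For large $n$ we have $|\epsilon_t-\eta|\le\delta$. Hence (2) yields $E_t[g_{t+1}-g_t]=By_t+O^*(\delta)$, where $y_t\in Y$ is given by

$$y_t^h:=(1-\eta)\,T\gamma_t(h)\,P_{\sigma_t}[h]\,(b_t^h-q^h).$$

The coordinates of $g_t^h$ on $S^h$ sum to zero, and the largest is at $b_t^h$. By (9),

$$g_t^h\cdot(b_t^h-q^h)=\sum_{a\in S^h}q^h(a)\big(g_t^h(b_t^h)-g_t^h(a)\big)\succeq|g_t^h| .$$

With (5) and (6), this gives $\nabla Q(g_t)\cdot By_t=2g_t\cdot y_t\succeq|g_t|$. So there is a power $M$ of $1/\eta$, independent of $k$, such that for large $k$ every near round satisfies

$$\nabla Q(g_t)\cdot E_t[g_{t+1}-g_t]\ge|g_t|/M,\qquad |g_{t+1}-g_t|\le M.\tag{11}$$

*Step 2: A Lipschitz function has positive drift.* Put $\theta:=1/(2M^2)$ and

$$D(g):=Q(g)^2+\theta^2|g|^4,\qquad \phi(g):=Q(g)D(g)^{-1/4},\qquad\phi(0):=0 .$$

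The function $\phi$ is positively homogeneous of degree one, and $\theta^2\le D\preceq1$ on the unit sphere. Thus $|\nabla\phi(g)|\preceq1$ and $\|\nabla^2\phi(g)\|\preceq1/|g|$ for $g\neq0$. Moreover,

$$\nabla\phi=D^{-1/4}\Big[\Big(1-\frac{Q^2}{2D}\Big)\nabla Q-\frac{\theta^2Q|g|^2}{D}\,g\Big].$$

Inside the bracket, the coefficient of $\nabla Q$ is at least $1/2$. The coefficient of $g$ is at most $\theta/2$ in absolute value. By (11), in a near round with $g_t\ne0$,

$$\nabla\phi(g_t)\cdot E_t[g_{t+1}-g_t]\ge\frac{|g_t|}{4M\,D(g_t)^{1/4}}\succeq1 .$$

When $|g_t|\ge2M$, the second-order remainder in $\phi(g_{t+1})-\phi(g_t)$ is $O^*(1/|g_t|)$.

Set $X_t:=\phi(g_t)$. It follows that there is a power $N$ of $1/\eta$, independent of $k$, such that throughout the block

$$|X_t|\le N|g_t|,\qquad|X_{t+1}-X_t|\le N,\tag{12}$$

and in near rounds

$$|X_t|\le N\delta T,\qquad E_t[X_{t+1}-X_t]\ge1/N\ \text{ if }|g_t|>N.\tag{13}$$

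*Step 3: Trembles lead out of the region $|g|\le N$.* The space $Y$ is the orthogonal sum of its components $Y^h$. The diagonal blocks of $B$ vanish, because $u$ is affine in each $f^h$. Since $\|B^{-1}\|\preceq1$, there are $h\ne h'$ and unit vectors $w\in Y^h$, $w'\in Y^{h'}$ with $w\cdot Bw'\succeq1$. By (9), there is a fixed power $r$ of $\eta$ such that

$$\hat f:=\bar f+r(w+w')\in F_\eta .$$

Let $\ell:=\lceil\eta^{-K'}\rceil$, with $K'$ chosen below. Fix a list of $\ell$ terminal nodes in which each $z$ appears $\ell P_{\hat f}[z]+O(1)$ times.

Suppose that $t<5T/4$, $|f_t-\bar f|\le\delta$ and $|g_t|\le N$, and that the rounds $s=t,\dots,t+\ell-1$ produce this list. By (6), these rounds are near, and $T\gamma_s=T\gamma_t+O^*(\ell/T)$ at every information set.

If a terminal node is drawn from $P_{\hat f}$, then for any $j\in H$ the mean of $I(j)(a^j-\bar f^j)$ is $P_{\hat f}[j](\hat f^j-\bar f^j)$. Summing (10) therefore gives

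$$g_{t+\ell}=\ell B\hat y+O^*(1+\ell\delta+\ell^2/T),\qquad\hat y:=\lambda w+\lambda'w',$$

where $\lambda:=rT\gamma_t(h)P_{\hat f}[h]$ and $\lambda':=rT\gamma_t(h')P_{\hat f}[h']$. The exponent hidden in $O^*$ does not depend on $K'$.

By (5) and (6), $1\preceq\lambda,\lambda'\preceq1$. Hence $Q(B\hat y)=2\lambda\lambda'\,w\cdot Bw'\succeq1$, and so $\phi(B\hat y)\succeq1$. Since $\phi$ is homogeneous and has Lipschitz constant $\preceq1$, choosing first $K'$ large and then $k>K'$ ensures

$$X_{t+\ell}\ge N^2+1 .$$

By (5), the list has conditional probability at least $p:=\eta^{(L+1)\ell}$. By (3), $p=T^{-o(1)}$.

*Step 4: Escape.* Define $t_0:=T$. Let $t_{j+1}:=t_j+\ell$ if $|g_{t_j}|\le N$, and $t_{j+1}:=t_j+1$ otherwise. Let $\tau$ be the first $t_j$ at which

$$|f_{t_j}-\bar f|>\delta,\quad\text{or}\quad X_{t_j}\ge T^{3/4},\quad\text{or}\quad t_j\ge5T/4 .$$

Put $\Lambda:=2N\ell/p=T^{o(1)}$ and $\Psi(x):=x+\Lambda(x-N^2)^+$. This function is convex and has slope at least one.

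Consider a time $t_j<\tau$. If $|g_{t_j}|>N$, then (13) and Jensen's inequality show that $\Psi(X)$ gains at least $1/N$ in conditional mean in the next round. If $|g_{t_j}|\le N$, then $X_{t_j}\le N^2$. By (12) and Step 3, the mean gain over the next $\ell$ rounds is then at least $-N\ell+\Lambda p\ge\ell/N$. Thus $\Psi(X_{t_j})-t_j/N$, stopped at $\tau$, is a submartingale.

Either $\tau=T$, or $\Psi(X_T)\ge-N\delta T$ and $X_\tau\le T^{3/4}+N\ell$. Optional stopping gives, for large $k$ and $n$,

$$E_T[\tau-T]\le T^{3/4+o(1)}+N^2\delta T\le T/16 .$$

So $\tau<5T/4$ with probability at least $3/4$. By (12) and Azuma's inequality, the martingale part of $X_t-X_T$ stays in $[-T^{2/3},T^{2/3}]$ throughout the block, also with probability at least $3/4$.

Suppose that both events occur and that $|f_t-\bar f|\le\delta$ throughout the block. Then $X_\tau\ge T^{3/4}$. Since $X_t>N^2$ forces $|g_t|>N$, induction using (13) gives

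$$X_t\ge T^{3/4}-2T^{2/3}+(t-\tau)/N>N^2,\qquad\tau\le t\le2T .$$

Hence $X_{2T}\ge3T/(4N)>N\delta T$, contradicting (13). The two events occur together with probability at least $1/2$, which proves the lemma. ∎

*Proof of Theorem 2:* Take $u$ as in Lemma 2. By (S2), distinct branches are at least a fixed power of $\eta$ apart. The steps of $f_t$ are negligible, and so is the displacement of each branch from one block to the next. By (4), there is therefore almost surely a single branch $\bar f$ for which $\max_{T\le t\le2T}|f_t-\bar f(\eta)|$ is negligible.

Consider a branch with $Y_S\ne\{0\}$, and take $k$ from Lemma 3. For large $n_0$, the probability that $\Gamma_n$ occurs and $f_t$ stays within $\eta_n^k$ of this branch in each of the blocks $n_0,\dots,n_0+j-1$ is at most $2^{-j}$. Let $j\to\infty$ and take the union over $n_0$. By Claim 1, this branch is followed with probability zero.

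The branch that is followed thus has $S^h=\{a_*^h\}$ for every $h$. So $f_t\to a_*$, and $a_*\in\mathcal P$. By regularity and (S2), $a_*^h$ beats every other move against $\bar f(\eta)$ by at least a fixed power of $\eta$. It is therefore the unique best reply to $f_t$ for all large $t$. ∎

## V. FICTITIOUS PLAY WITHOUT SLOW TREMBLES

### A. No Trembles

The first question of [14] has a negative answer even for the larger target set $\mathcal O$. We use the persistent miscoordination known from [4], [24] to keep an information set unvisited.

**Proposition 1.** There is a two-player game with identical interests and distinct terminal payoffs in which FP without trembles, started from uniform beliefs, meets no ties and converges to a point outside $\mathcal O$.

*Proof:* The players simultaneously choose $A$ or $B$. After $(A,A)$, player 1 chooses $l$ or $r$ at a further information set $h$. The payoffs are

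$$u(BB)=0,\quad u(AB)=-1,\quad u(BA)=-\sqrt2,\quad u(AAl)=-2,\quad u(AAr)=2 .$$

Let $p_t$ and $q_t$ be the two frequencies of $A$. Both are rational.

Suppose that $p_t+q_t=1$ and that $h$ has not been visited, as is the case at $t=1$. The advantage of $A$ over $B$ is then $\sqrt2q_t-p_t$ for player 1 and $p_t-\sqrt2q_t$ for player 2. These numbers are nonzero and opposite. So exactly one player chooses $A$, and both properties persist.

Player 1 chooses $A$ exactly when $p_t<p^*:=\sqrt2/(1+\sqrt2)$. Hence $p_t\to p^*$, while $f_t^h$ stays uniform. It follows that $V_{f_t}(h)=2p_tq_t\to2p^*(1-p^*)>0$. ∎

### B. Inertia Alone

In FP with inertia [14], round 1 is played according to a given pure strategy. Afterwards, a player at $h$ repeats his last move there if it lies in $BR^h(f_t)$. Otherwise he repeats it with probability $\alpha^h\in(0,1)$, and switches to a best reply with the remaining probability. The second question of [14] is whether the play-paths converge when this rule is used with the full-memory frequencies (1).

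**Proposition 2.** There are a game with identical interests and distinct terminal payoffs, and an initial pure strategy, such that for all inertia parameters the play-path changes infinitely often with positive probability.

*Proof:* There are 25 players, each with one information set. A leader chooses $\nu\in\{0,1\}$. Players $i=1,\dots,8$ then choose $s_i=\pm1$. Finally, followers $(i,j)$, with $j=\pm1$, choose $y_{ij}\in\{0,1\}$ in a fixed order. Follower $(i,j)$ moves only if $\nu=1$ or $s_i=j$; otherwise we set $y_{ij}=0$.

Let $\kappa$ be one plus the integer whose 25 binary digits are $\nu$, the $(1+s_i)/2$, and the $y_{ij}$. The payoff is $u=u_0+u_1$, where

$$u_0:=\nu\Big[-1+\sum_{i,j}(js_i-2)y_{ij}\Big],\qquad u_1:=2^{-36}\,\kappa\,s_1\cdots s_8 .$$

The payoffs are distinct, since $u_0$ is an integer, $|u_1|\le2^{-11}$, and $|u_1|$ determines the terminal node.

Let $x_i$ be the mean of $s_i$ under $f$. Each binary digit depends on at most one $s_i$. So even after one player's move is fixed, each term in the expectation of $u_1$ retains at least six factors $x_i$. Therefore

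$$|u_1(a,f^{-h})|\le2^{-11}\max_i|x_i|^6.\tag{14}$$

In round 1, everyone plays $1$. Let $n_{ij}(t)$ count the rounds among $2,\dots,t$ in which $s_i=j$, and put $m_i(t):=n_{i,1}(t)-n_{i,-1}(t)$. Call $t$ *good* if the leader and the followers have played only $0$ in rounds $2,\dots,t$, and $|m_i(r)|\le\sqrt r$ for all $i$ and all $r\le t$.

Let $t$ be good. Under $f_{t+1}$, the move $1$ has probability $1/t$ for the leader and $1/(1+n_{ij}(t))$ for follower $(i,j)$. Also $|x_i|\le2/\sqrt t$. By (14), $u_1$ changes any comparison of two moves by at most $t^{-3}/16$.

Under $u_0$, the leader prefers $0$ by at least $1$, and each follower prefers $0$ by at least $1/t$. For player $i$, the advantage of $+1$ over $-1$ under $u_0$ is

$$-\frac{2m_i(t)}{t\,(1+n_{i,1}(t))(1+n_{i,-1}(t))}.$$

This is at least $2t^{-3}$ in absolute value when $m_i(t)\ne0$. So in round $t+1$ the unique best reply of the leader and of each follower is $0$. That of player $i$ is $-\operatorname{sign}m_i(t)$ whenever $m_i(t)\ne0$.

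Generate inertia by independent coins, one for each player and round, showing "hold" with probability $\alpha^h$. Fix $t_0\ge3$, and let $C$ be the event that both of the following hold:

- no coin shows hold in rounds $2,\dots,t_0$;
- for every $t>t_0$, no player's coins show hold in all of the $\lfloor\sqrt t\rfloor$ rounds ending at $t$.

Since $\sum_t(\max_h\alpha^h)^{\lfloor\sqrt t\rfloor}<\infty$, the event $C$ has positive probability for large $t_0$.

We show by induction that on $C$ every $t$ is good. This is clear for $t=1$. The leader switches to $0$ in round 2. Each player $i$ uses opposite moves in rounds 2 and 3, so every follower is called in one of these rounds and switches to $0$ at once. The leader and the followers then keep $0$ as long as the preceding time is good.

It remains to exclude that $t-1$ is good and, say, $m_i(t)>\sqrt t$. Let $r<t$ be the last time with $m_i(r)=0$. In rounds $r+2,\dots,t$, the unique best reply of player $i$ is $-1$, and once adopted it would be kept. But he plays $+1$ in round $t$. So he has held in all of these rounds, and they number $m_i(t)-1\ge\lfloor\sqrt t\rfloor$. This is impossible on $C$.

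On $C$, therefore, $|m_i(t)|\le\sqrt t$ for all $t$, and each player $i$ uses both moves infinitely often. ∎

### C. Faster Trembles

The schedule $\epsilon_t=(\log(t+2))^{-c}$ satisfies $\epsilon_t-\epsilon_{2t}=O(\epsilon_t^{1+1/c})$. The next result therefore shows that "every $k$" in Assumption 1 cannot be replaced by any fixed $k$. The reason is that frequencies lag behind the current tremble probability. Unequal lags create incentives that can outweigh those coming from deep in the tree.

**Proposition 3.** For every $c>0$, there are a game with identical interests and a tie-breaking rule such that, under $\epsilon_t=(\log(t+2))^{-c}$, the frequencies fail to converge to $\mathcal E$ with positive probability.

*Proof:* Fix an integer $m>1+1/c$. Nature draws $\nu\in\{0,1\}$ uniformly. Five players then move in order, without observing nature or one another.

- Player 1 chooses $d=\pm1$, player 2 chooses $s=\pm1$, and player 3 chooses $y\in\{0,1\}$.
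- Player 4 chooses $y'\in\{0,1\}$, but moves only if $\nu=1$ or $d=1$.
- Player 5 faces $m$ successive decisions to stop or continue. If he continues $m$ times, he chooses $w=\pm1$ and we set $\chi=1$. Otherwise $\chi=0$.

The payoff is $\nu[s(y'-y)-2y-2y']+\chi(ws-3/8)$. Let a bar over a move denote its mean under the strategy at its information set. Let $\bar\chi$ be the product of the $m$ probabilities of continuing. Then

$$u(f)=\tfrac12\big[\bar s(\bar y'-\bar y)-2\bar y-2\bar y'\big]+\bar\chi\,(\bar w\bar s-3/8).$$

Player 1 is always indifferent. Let him intend $\omega(t)$, where $\omega(r):=(-1)^{\lfloor\log_3r\rfloor}$ for real $r>0$. Players 3 and 4 always intend $0$. Player 2 intends the sign of $\frac12(\bar y'-\bar y)+\bar\chi\bar w$. With suitable tie-breaking, player 5 intends $w=\operatorname{sign}\bar s$, and intends to stop at all $m$ decisions whenever $\bar w\bar s\le3/8$. Here $\operatorname{sign}0:=1$.

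We first study an auxiliary process in which player 5 always intends to stop. Almost surely, every count up to round $t$ is within $O(t^{2/3})$ of the sum of its conditional probabilities.

Put $\lambda_t:=c(\log t)^{-c-1}$. Taylor's formula in $\log r$ for $r\ge\sqrt t$, and the trivial bound for $r<\sqrt t$, give

$$\frac1t\sum_{r<t}\big|\epsilon_r-\epsilon_t-\lambda_t\log(t/r)\big|=o(\lambda_t),\qquad\frac1t\sum_{r<t}\big|(\epsilon_r/\epsilon_t)^j-1\big|\to0\quad(j\le m).\tag{15}$$

Each frequency of continuing is thus asymptotic to $\epsilon_t/2$. So $\bar\chi_t=O(\epsilon_t^m)=o(\lambda_t)$.

Player 4 moves in round $r$ with probability $p_r=\frac34+\frac14(1-\epsilon_r)\omega(r)$. Let $\bar p_t\in[\frac12,1]$ be the average of $p_r$ over $r<t$. By (15) and $\int_0^t(\log(t/r)-1)\,dr=0$,

$$\bar y'_t-\bar y_t=\frac{\sum_{r<t}p_r\epsilon_r}{2\sum_{r<t}p_r}-\frac{\sum_{r<t}\epsilon_r}{2(t-1)}+O(t^{-1/3})=\frac{\lambda_t}{8\bar p_t}\big(\xi(t)+o(1)\big).$$

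Here and below,

$$\xi(t):=\frac1t\int_0^t\omega(r)\big(\log(t/r)-1\big)dr,\qquad\Omega(t):=\frac1t\int_0^t\omega(r)\,dr .$$

Both functions are multiplied by $-1$ when $t$ is multiplied by $3$. Integrating over the intervals on which $\omega$ is constant and summing gives, for $1\le t\le3$,

$$\xi(t)=-\frac3{2t}\log(3^{-1/4}t),\qquad\Omega(t)=1-\frac3{2t}.$$

Away from their zeros, therefore, $\operatorname{sign}\xi(t)=-\omega(3^{-1/4}t)$ and $\operatorname{sign}\Omega(t)=\omega(2t/3)$. Also $\max|\Omega|=1/2$.

It follows that player 2 intends $-\omega(3^{-1/4}t)$ outside a set of rounds of density zero. Hence

$$\bar s_t=-\Omega(3^{-1/4}t)+o(1).$$

In turn, the intended $w$ equals $-\omega(\frac23\,3^{-1/4}t)$ outside a set of density zero. The last information set is visited in round $r$ with probability $(\epsilon_r/2)^m$, so (15) gives

$$\bar w_t=-\Omega\big(\tfrac23\,3^{-1/4}t\big)+o(1).$$

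Thus, almost surely in the auxiliary process,

$$\bar\chi_t\to0,\qquad\limsup_t|\bar s_t|=\tfrac12,\qquad\limsup_t\bar w_t\bar s_t\le\tfrac14.\tag{16}$$

Consequently there is a finite history after which, with positive conditional probability, (16) holds and $\bar w_t\bar s_t\le3/8$ in every later round. The true process produces this history with positive probability, because all moves are completely mixed. From then on, the two processes have the same transition probabilities as long as $\bar w_t\bar s_t\le3/8$. So (16) holds with positive probability in the true process.

On that event, player 5 gains $|\bar s_t|-3/8+o(1)$ against $f_t$ by always continuing and choosing $w=\operatorname{sign}\bar s_t$. This gain has upper limit $1/8$, so $f_t$ does not converge to $\mathcal E$. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

With slowly vanishing trembles, FP based on observed play-paths converges to the set of perfect equilibria in every finite game with perfect recall and identical interests. For almost every payoff function, its intended moves settle at a pure perfect equilibrium in finite time. Without trembles, both extensions proposed in [14] are false. Trembles that decay like a power of $1/\log t$ do not suffice in general either.

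Our results are asymptotic and give no bound on the settling time. The games in Propositions 2 and 3 are not generic. We do not know whether inertia alone, or a faster schedule of trembles, suffices for almost every payoff function.
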